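\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\FB}{FB}
\DeclareMathOperator{\Hyp}{Hyp}
\DeclareMathOperator{\wt}{wt}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{construction}{Construction}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\title{Distributed matrix multiplication over very small fields:\\ a proof by division}
\author{Claude}
\date{Autonomous unpublished manuscript}

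\begin{document}

\maketitle

\begin{abstract}
A short, self-contained proof is given of the main results of Fidalgo-Díaz and Martínez-Peñas on distributed matrix multiplication with straggler tolerance over small finite fields. We obtain the recovery threshold guaranteed by the footprint bound, for multivariate polynomial and matdot codes, from a single induction: decode the slice with the fewest stragglers, then divide by its equation. This induction is itself the decoder, and it needs no monomial ordering, root count or matrix inversion. One quadratic identity then replaces the convexity argument for half hyperbolic sets, which are optimal for the footprint bound among matdot solutions with equal sets of exponents and no reduction of exponents.
\end{abstract}

\section{Introduction}

\subsection{Statement of the problem}

A large computation can be shared among many worker nodes, but a master node that needs every answer is only as fast as its slowest worker. The remedy is to make the tasks redundant, so that the slow workers, called stragglers, can be ignored. When the computation is a matrix product $AB$, one speaks of distributed matrix multiplication with straggler tolerance (DMM). A number $R$ is a \textbf{recovery threshold} if $AB$ can be computed from the answers of any $R$ workers.

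Fidalgo-Díaz and Martínez-Peñas \cite{FM} gave DMM algorithms over every finite field $\Fq$. They place a worker at each point of $\Fq^\ell$ and encode $A$ and $B$ as polynomials in $\ell$ variables, with sets of exponents $D_A$ and $D_B$. The \textbf{footprint} $F$ is the least value of $\prod_i(q-c_i)$, where $\bc$ runs over the sums $\ba+\bb$ with $\ba\in D_A$ and $\bb\in D_B$, reduced by the rule $x_i^q=x_i$. Their paper has no numbered theorem. We take as its main theorem the following results together, and we prove all of them.

\begin{enumerate}
\item Suppose that the reduced sums are all distinct (polynomial codes), or that the pairs with a prescribed reduced sum $\bd$ form a perfect matching between $D_A$ and $D_B$ (matdot codes). Then $q^\ell-F+1$ is a recovery threshold (Theorems \ref{thm:poly} and \ref{thm:matdot}).
\item There are explicit solutions of both kinds (Constructions \ref{con:box}--\ref{con:half}). The polynomial ones include the case $q=2$, where for some parameters they have the largest possible footprint (Proposition \ref{prop:bound} and Remark \ref{rem:binary}).
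\item A matdot solution over $\mathbb{F}_2$ that uses every variable needs all the workers (Proposition \ref{prop:two}).
\item Among matdot solutions with $D_A=D_B$ and no reduction of exponents, the half hyperbolic set is the largest one for given $\bd$ and a given lower bound on the footprint (Theorem \ref{thm:half}).
\end{enumerate}

As in \cite{FM}, optimality always refers to the footprint, and thus to the threshold guaranteed in item 1.

\subsection{State of the art and our proof}

Polynomial codes were introduced in \cite{YMA} and matdot codes in \cite{Dutta}. Both use one variable, and so at most $q$ workers. Product codes and binary codes for coded computation appear in \cite{LSR,SJM}.

In \cite{FM}, item 1 is deduced from the footprint bound of Gröbner basis theory \cite{GH}, followed by the inversion of an evaluation matrix. The simplest alternative that we know replaces that bound by the Schwartz--Zippel type induction of \cite[Lemma Q]{Rote}. This leaves three layers. Repeated division bounds the number of roots in one variable. An induction on the variables, following the lexicographically largest monomial, extends the bound to a grid. Linear algebra then turns the bound into a decoder. Item 4 is deduced in \cite{FM} from the convexity of a real hyperbolic region, following \cite{GMR}.

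Our Lemma \ref{lem:main} does the work of all three layers in one induction, using only the pigeonhole principle and division by $x_i-\alpha$. The bound that it gives is the known one. If the first and third layers are taken for granted, the proof in \cite{Rote} is about as long as ours; the gain is that we need neither of them, nor an ordering of the monomials. For item 4, the convexity lemma and the passage to real exponents are replaced by identity \eqref{eq:square}, which is the inequality between the arithmetic and geometric means of two numbers.

The idea of dividing first comes from Michałek's proof of the Combinatorial Nullstellensatz \cite{Michalek}, which produces one nonzero of a polynomial on a grid (see the comparison in \cite[Sec.~5.1]{Rote}). We add the choice of the slice with the fewest stragglers, and a hypothesis that passes to both the remainder and the quotient. For $\ell=1$ the resulting decoder is Newton interpolation. For $q=2$ it follows Plotkin's decomposition \cite{Plotkin} and treats the constituent of higher rate first, as Kamenev does for Reed--Muller codes on noisy channels \cite{Kamenev}. Slicing by hyperplanes is also classical for $q$-ary Reed--Muller codes \cite{DGM}. The algorithms and constructions below are those of \cite{FM}. No cited result is used in the proofs.

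\section{Preliminaries. Interpolation with missing values}

\begin{notation}
Vectors are in bold and are compared coordinatewise. We put $\N_{<q}=\{0,\ldots,q-1\}$ and $x^{\bc}=x_1^{c_1}\cdots x_\ell^{c_\ell}$. For $\bc\in\N_{<q}^\ell$, a nonempty set $C\subseteq\N_{<q}^\ell$ and an integer $F\geq1$, let
\[
\FB(\bc)=\prod_{i=1}^\ell(q-c_i),\qquad \FB(C)=\min_{\bc\in C}\FB(\bc),\qquad
\Hyp_q(F,\ell)=\{\bc\in\N_{<q}^\ell:\FB(\bc)\geq F\}.
\]
The last set, also written $\Hyp(F)$, is the hyperbolic set of \cite{GH2}. For $0\leq c\leq 2q-2$, let $(c)_q=c$ if $c<q$ and $(c)_q=c-q+1$ otherwise, so that $\alpha^c=\alpha^{(c)_q}$ for all $\alpha\in\Fq$. We apply this to each coordinate and write $D_A+_qD_B=\{(\ba+\bb)_q:\ba\in D_A,\ \bb\in D_B\}$.
\end{notation}

Our polynomials have as coefficients matrices over $\Fq$ of a fixed size. A \textbf{grid} is a product $S=S_1\times\cdots\times S_\ell$ of nonempty subsets of $\Fq$.

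\begin{lemma}\label{lem:main}
Let $S$ be a grid, $q_j=|S_j|$ and $E\subseteq S$. Let $h$ be a polynomial in which every monomial $x^{\bc}$ satisfies
\begin{equation}\label{eq:hyp}
c_j<q_j\ \text{ for all } j,\qquad\text{and}\qquad \prod_{j=1}^\ell(q_j-c_j)>|E|.
\end{equation}
Then $h$ can be computed from its values on $S\setminus E$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. If $|S|=1$, then \eqref{eq:hyp} allows only the constant monomial, and allows it only when $E$ is empty. So $h$ is the given value if there is one, and $h=0$ otherwise.

If $|S|>1$, take $i$ with $q_i>1$. Choose $\alpha\in S_i$ so that the slice $S'=\{P\in S:P_i=\alpha\}$ contains at most $|E|/q_i$ points of $E$. Both $S'$ and $S''=S\setminus S'$ are smaller grids. Divide $h$ by $x_i-\alpha$:
\[
h=f+(x_i-\alpha)\,g,\qquad\text{where } f \text{ does not involve } x_i.
\]

Each monomial of $f$ arises from a monomial $x^{\bc}$ of $h$ by deleting $x_i$, and
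\[
\prod_{j\neq i}(q_j-c_j)>\frac{|E|}{q_i}\geq|E\cap S'|.
\]
Hence $f$ satisfies \eqref{eq:hyp} for $S'$ and $E\cap S'$. Since $f=h$ on $S'$, we can compute $f$ by induction.

Each monomial of $g$ arises from a monomial $x^{\bc}$ of $h$ by lowering $c_i$ by at least one, while passing to $S''$ lowers $q_i$ by exactly one. Hence $g$ satisfies \eqref{eq:hyp} for $S''$ and $E\cap S''$. The values of $g=(h-f)/(x_i-\alpha)$ on $S''\setminus E$ are now known, so we can compute $g$ by induction. This gives $h$.
\end{proof}

Both families of codes use the following \textbf{algorithm}. Let $D_A=\{\ba_1,\ldots,\ba_m\}$ and $D_B=\{\bb_1,\ldots,\bb_n\}$ be nonempty subsets of $\N_{<q}^\ell$. The master cuts $A$ into equal-sized blocks $A_1,\ldots,A_m$ and $B$ into equal-sized blocks $B_1,\ldots,B_n$, in a way specified in each section. The worker at $P\in\Fq^\ell$ receives the values at $P$ of
\[
p_A=\sum_jA_jx^{\ba_j}\qquad\text{and}\qquad p_B=\sum_kB_kx^{\bb_k},
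\]
and returns their product. This answer is $h(P)$, where
\begin{equation}\label{eq:h}
h=\sum_{j,k}A_jB_k\,x^{(\ba_j+\bb_k)_q}.
\end{equation}

\begin{corollary}\label{cor:decode}
The master can compute $h$ from any $q^\ell-\FB(D_A+_qD_B)+1$ answers.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:main} with $S=\Fq^\ell$ and with $E$ the set of the other $\FB(D_A+_qD_B)-1$ workers.
\end{proof}

\section{Multivariate polynomial codes}

Here $A$ is cut into $m$ blocks of rows and $B$ into $n$ blocks of columns, so the blocks of $AB$ are the products $A_jB_k$.

\begin{problem}[{\cite[Problem 1]{FM}}]\label{prob:poly}
Choose $D_A,D_B\subseteq\N_{<q}^\ell$, of sizes $m$ and $n$, such that the $mn$ vectors $(\ba_j+\bb_k)_q$ are distinct. Such a choice is a \emph{solution}. It is \emph{optimal} if no solution with the same $q,\ell,m,n$ has a larger footprint $\FB(D_A+_qD_B)$.
\end{problem}

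\begin{theorem}\label{thm:poly}
Every solution to Problem \ref{prob:poly} gives a DMM algorithm over $\Fq$ with $q^\ell$ workers and recovery threshold $q^\ell-\FB(D_A+_qD_B)+1$.
\end{theorem}

\begin{proof}
By \eqref{eq:h}, each $A_jB_k$ is a coefficient of $h$. Apply Corollary \ref{cor:decode}.
\end{proof}

\subsection{A bound on the footprint}

\begin{proposition}\label{prop:bound}
The footprint of a solution to Problem \ref{prob:poly} is at most $\max\{F:|\Hyp(F)|\geq mn\}$.
\end{proposition}

\begin{proof}
If the footprint is $F$, then the $mn$ distinct reduced sums lie in $\Hyp(F)$.
\end{proof}

\subsection{Few variables: boxes}

\begin{construction}[Box and better box]\label{con:box}
Let $\bmm\in\{1,\ldots,q\}^\ell$ and $D_A=\{\ba\in\N^\ell:\ba\leq\bmm-\mathbf{1}\}$. Let $D_B$ be a nonempty set of vectors $\bb\in\N^\ell$ such that
\[
m_i \text{ divides } b_i \text{ for all } i,\qquad\text{and}\qquad \bb+\bmm-\mathbf{1}\in\Hyp(F).
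\]
Every sum satisfies $\ba+\bb\leq\bb+\bmm-\mathbf{1}$, so it lies in $\Hyp(F)$ and needs no reduction. The sum determines $\ba$ and $\bb$, because $a_i$ is the remainder of $a_i+b_i$ modulo $m_i$. We thus have a solution with footprint at least $F$.

Taking all such $\bb$ gives the better box of \cite[Construction 2]{FM}. If $1\leq m_in_i\leq q$, taking $b_i\in\{0,m_i,\ldots,(n_i-1)m_i\}$ gives the box of \cite[Construction 1]{FM}, with footprint $\prod_i(q-m_in_i+1)$.
\end{construction}

\subsection{Many variables: products}

\begin{construction}[Separation of variables]\label{con:sep}
Let $\ell=m'+n'$, $1\leq F_A\leq q^{m'}$ and $1\leq F_B\leq q^{n'}$. Put
\[
D_A=\Hyp_q(F_A,m')\times\{\mathbf{0}\},\qquad D_B=\{\mathbf{0}\}\times\Hyp_q(F_B,n').
\]
The sums form the Cartesian product of the two hyperbolic sets. So this is a solution, for every $q$, with footprint at least $F_AF_B$.
\end{construction}

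\begin{remark}\label{rem:binary}
For $q=2$ we have $\FB(\bc)=2^{\ell-\wt(\bc)}$, where $\wt$ is the Hamming weight. Take $m'=n'=\ell/2$ and $F_A=F_B=2^{m'-w}$, with $1\leq w\leq m'$. Then $m=n=\sum_{i\leq w}\binom{m'}{i}$ and the footprint is $2^{\ell-2w}$. In a solution with a larger footprint, all $m^2$ reduced sums would have weight less than $2w$. Hence the construction is optimal whenever $m^2>\sum_{i<2w}\binom{\ell}{i}$. This holds for $\ell=10$ and $w\leq3$, where it reads $6^2>11$, $16^2>176$ and $26^2>638$. It also holds for $\ell=20$ and $w\leq4$, where it reads $11^2>21$, $56^2>1351$, $176^2>21700$ and $386^2>137980$. These are the optimal cases in \cite[Tables 4 and 5]{FM}.
\end{remark}

\section{Multivariate matdot codes}

Now $A$ is cut into $m$ blocks of columns and $B$ into $m$ blocks of rows, so $AB=\sum_jA_jB_j$.

\begin{problem}[{\cite[Problem 2]{FM}}]\label{prob:matdot}
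Choose $D_A,D_B\subseteq\N_{<q}^\ell$, both of size $m$, and $\bd\in\N_{<q}^\ell$ such that, for a suitable numbering,
\[
(\ba_j+\bb_k)_q=\bd\iff j=k.
\]
Such a triple $(D_A,D_B,\bd)$ is a \emph{solution}. Again we want $\FB(D_A+_qD_B)$ to be large.
\end{problem}

The condition is stated with reduced sums, as in the description of the algorithm in \cite[Sec.~4]{FM}.

\begin{theorem}\label{thm:matdot}
Every solution to Problem \ref{prob:matdot} gives a DMM algorithm over $\Fq$ with $q^\ell$ workers and recovery threshold $q^\ell-\FB(D_A+_qD_B)+1$.
\end{theorem}

\begin{proof}
By \eqref{eq:h}, $AB$ is the coefficient of $x^{\bd}$ in $h$. Apply Corollary \ref{cor:decode}.
\end{proof}

\subsection{Boxes and the binary field}

\begin{construction}[Box]\label{con:boxmat}
Let $0\leq2(m_i-1)<q$ for all $i$. Put $\bd=\bmm-\mathbf{1}$ and $D_A=D_B=\{\ba\in\N^\ell:\ba\leq\bd\}$. The largest sum is $2\bd$, so no reduction occurs. Pairing $\ba$ with $\bd-\ba$ gives a solution with footprint $\prod_i(q-2m_i+2)$.
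\end{construction}

\begin{proposition}\label{prop:two}
For $q=2$, the variables used by a solution to Problem \ref{prob:matdot} are those with $d_i=1$, and the footprint is $2^{\ell-\wt(\bd)}$. If every variable is used, then the footprint is $1$ and no recovery threshold is smaller than $2^\ell$.
\end{proposition}

\begin{proof}
The vector $(\ba+\bb)_2$ is the coordinatewise maximum of $\ba$ and $\bb$. So $\ba_j\leq\bd$ and $\bb_j\leq\bd$ for all $j$, and $\bd$ is the largest element of $D_A+_2D_B$. This proves the first sentence. If $\bd=\mathbf{1}$, choose $A_1B_1\neq0$ and let all other blocks be zero. Then $h=A_1B_1x_1\cdots x_\ell$. Every worker except the one at $(1,\ldots,1)$ returns $0$, just as for $A=B=0$, although $AB\neq0$.
\end{proof}

\subsection{The largest solution with $D_A=D_B$}

\begin{construction}[Half hyperbolic]\label{con:half}
For $F\geq1$ and $\bd\in\N_{<q}^\ell$, put
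\[
H(F,\bd)=\{\ba\in\N^\ell:\ 2\ba\in\Hyp(F)\ \text{ and }\ 2(\bd-\ba)\in\Hyp(F)\}.
\]
This set is invariant under $\ba\mapsto\bd-\ba$.
\end{construction}

\begin{theorem}\label{thm:half}
Let $F\geq1$, $\bd\in\N_{<q}^\ell$ and $H=H(F,\bd)$.
\begin{enumerate}
\item For every nonempty $D\subseteq H$, the triple $(D,\bd-D,\bd)$ is a solution to Problem \ref{prob:matdot} with footprint at least $F$ and no reduction of exponents. In particular, this holds for $(H,H,\bd)$ if $H$ is nonempty.
\item If $(D,D,\bd)$ is a solution with $D+D\subseteq\N_{<q}^\ell$ and footprint at least $F$, then $D\subseteq H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ba,\bb\in H$. Then $a_i,b_i<q/2$, so $\ba+\bb\in\N_{<q}^\ell$, and
\begin{equation}\label{eq:square}
(q-a_i-b_i)^2=(q-2a_i)(q-2b_i)+(a_i-b_i)^2.
\end{equation}
Dropping the last term and multiplying over $i$ gives $\FB(\ba+\bb)^2\geq\FB(2\ba)\FB(2\bb)\geq F^2$. Thus $H+H\subseteq\Hyp(F)$. Item 1 follows by pairing each $\ba\in D$ with $\bd-\ba\in H$.

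In item 2, the partner of $\ba\in D$ is $\bd-\ba\in D$. So both $2\ba$ and $2(\bd-\ba)$ lie in $D+D\subseteq\Hyp(F)$.
\end{proof}

Taking $F=\FB(D+D)$ in item 2 and then applying item 1 gives \cite[Proposition 7]{FM}: $H$ is at least as large as $D$, its footprint is at least as large, and any $|D|$ of its elements give a solution with footprint at least $F$.

\begin{remark}
Construction 5 of \cite{FM} is $H(F,\bd)$, with the range $0\leq d_i-a_i<q/2$ left implicit and with the extra assumption $d_i<q/2$. A translation always achieves this assumption. In item 2, let $\bu$ be the coordinatewise minimum of $D$. Then $(D-\bu,D-\bu,\bd-2\bu)$ is a solution of the same size whose footprint is no smaller. Since $D=\bd-D$, we have $d_i-2u_i=\max_{\ba\in D}(a_i-u_i)<q/2$.
\end{remark}

\appendix

\section{Complexity}

Let $N=q^\ell$. The decoder of Lemma \ref{lem:main} uses $\mathcal{O}(\ell qN)$ field operations for each matrix entry of $h$. To see this, let every call return the coefficients of its polynomial together with its values on the whole grid. The values of $f$ on $S'$ give its values on $S''$, because $f$ does not involve $x_i$. So a call costs $\mathcal{O}(|S|)$ operations apart from its two subcalls. The sum $\sum_j(q_j-1)$ drops in both subcalls, so the depth is at most $\ell(q-1)$. The grids at each depth are disjoint, and the bound follows.

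For fixed $q$ this is $\mathcal{O}(N\log N)$ per entry. The estimates in \cite[Appendix A]{FM} are $\mathcal{O}(K^3)$ for a matrix inversion, and then $\mathcal{O}(K^2)$ per entry for polynomial codes or $\mathcal{O}(K)$ per entry for matdot codes. Here $K=N-\FB(D_A+_qD_B)$, which is at least $N/q$ unless all exponents are zero. Thus the inversion disappears in both cases, and for fixed $q$ the bound per entry improves for polynomial codes, though not for matdot codes.

\end{document}
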